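# The Optimal Rate of Polynomial Approximation on the Cells of a Tame Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function definable in an o-minimal structure, or *tame* function, is $C^m$ on the cells of a finite decomposition, for any prescribed $m$. This suggests that polynomials of degree $N$ approximate it on each cell with error $O(N^{-m})$, which is the first term in a bound of Bareilles, Aspman, Němeček and Mareček. We determine the rate that is actually available on bounded domains, for tame decompositions independent of $N$. For Lipschitz functions it is $N^{-2}$. In dimension at least two, no decomposition does better for the Euclidean norm, and every Lipschitz tame function has a decomposition that does this well. More generally, whenever $\tau\mapsto\tau^s$ is tame, the optimal rate for Hölder smoothness $s$ is $N^{-2s}$, twice the exponent of Jackson's theorem. For a fixed number $L$ of pieces that have arbitrary shape and may depend on $N$, we show that the best error for $x^s$ on $[0,1]$, with $s>0$ not an integer, is $N^{-2sL+o(1)}$.

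## 1. Introduction

Tame functions include semialgebraic functions and the functions computed by most neural networks. They need not be smooth, but their domain can be cut into finitely many cells on which they are. It is therefore natural to approximate them by one polynomial per cell.

Bareilles, Aspman, Němeček and Mareček [3] pursue this idea with regression trees. For a Lipschitz tame function of $n$ variables, trees of depth $l$ with hyperplane splits, and leaves of degree $N$, they bound the uniform error by
$$C_1N^{-m}+C_2\,l^{-2/(n-1)},\tag{1}$$
with $m$ arbitrary. The second term pays for replacing cells by polyhedra. The first is meant to be the error of approximation on the cells themselves.

This paper asks how much could be gained if the cells came for free. We allow any finite partition $\mathcal W$ of the domain into tame sets, with boundaries as curved as we wish, and study
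$$E_N(f,\mathcal W)=\max_{\mathcal M\in\mathcal W}E_N(f,\mathcal M),\qquad E_N(f,\mathcal M)=\inf_{p\in\mathcal P_N}\|f-p\|_{\infty,\mathcal M}.$$

Two effects compete. The derivatives of $f$ may blow up at the boundary of a cell, while polynomials resolve finer detail near a boundary than in the interior. For example, $x^{3/2}$ is analytic on $(0,1)$, and its error there has exact order $N^{-3}$. In several variables, cells have cusps and boundaries of unbounded curvature. Moreover, every cut made to isolate a singularity creates a boundary with singularities of its own.

**Related work.** The cellwise rate $N^{-m}$ is used in the proof of (1), and is also invoked by Oster and Schneider [15]. Without further information on the cells, Jackson's theorem gives only $N^{-s}$ for a function of smoothness $s$. The parametrizations of Yomdin [22], Gromov [9], and Pila and Wilkie [17] give any algebraic rate after a nonlinear change of variables, but the approximants are then not polynomials in $x$.

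The gain at the endpoints of an interval is classical [5]. In finite element analysis, it doubles the convergence rate for explicit singularities at the vertices of a mesh. This was found by Babuška, Szabó and Katz [2], and matching lower bounds are due to Babuška and Guo [1]. Dubiner [8] introduced a metric describing the resolution of multivariate polynomials. Totik [19] and Dai and Prymak [4] proved Jackson theorems with the boundary gain on algebraic domains with smooth boundary and on $C^2$ domains, respectively. Tame cells need not belong to these classes. We know of no earlier doubling theorem for general tame functions, or even for general semialgebraic ones.

**Contributions.** We prove the following.

- For $n\ge2$, no fixed tame decomposition gives a rate better than $N^{-2}$ for the Euclidean norm. The corresponding barrier for smoothness $s$ is $N^{-2s}$ (Theorem 1(a)).
- Every tame function of smoothness $s$ attains this barrier on bounded domains, with no logarithmic loss. This holds in every dimension and every o-minimal structure that defines $\tau^s$ (Theorem 1(b)).
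- For a non-integer power $x^s$, a fixed number $L$ of arbitrary pieces, chosen anew for each $N$, gives exactly the exponent $2sL$ (Theorem 2).

The first item adapts a standard inverse argument. Most of the work lies in the second, which shows that tame functions present no worse obstruction.

**Notation.** $\mathcal P_N$ is the space of polynomials of total degree at most $N$. We write $D^jf(a)[v^j]$ for the $j$-th derivative of $f$ at $a$ in direction $v$, and $B(x,\varrho)$ for an open ball. Constants $c,C$, and those implied by $\lesssim$ and $\approx$, may depend on the fixed functions, sets and exponents. They do not depend on points, vectors, radii or $N$.

## 2. Background on tame geometry

Fix an o-minimal expansion of the real field. *Tame* means definable with parameters in this structure. We use cell decomposition, definable choice and dimension theory as presented in [7].

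A *decomposition* of a tame set is a finite partition into tame sets. A *thin* set is a closed tame set with empty interior. For thin $Z$, put
$$\delta_Z=\min\{1,\operatorname{dist}(\cdot,Z)\},\qquad \delta_\emptyset=1.$$

We need two known facts. The first is Gromov's inequality; compare [16, Propositions 2.4 and 2.7]. Signs take values in $\{-,0,+\}$.

**Proposition 1.** *Let $\varphi:\mathbb R^k\to\mathbb R$ be tame and $m\ge1$. There is a thin set $Z$, off which $\varphi$ is $C^m$ and has locally constant sign, such that*
$$|D^j\varphi(x)|\le C(k,m)\,\varrho^{-j}\operatorname{osc}_{B(x,\varrho)}\varphi\qquad(1\le j\le m)$$
*whenever $B(x,\varrho)$ misses $Z$. If $\varphi$ ranges over a tame family, so does $Z$.*

*Proof.* Remove the points near which $\varphi$ is not $C^{m+1}$, or some partial derivative of order at most $m+1$ has nonconstant sign. On a remaining ball, each $\partial^\gamma\varphi$ with $|\gamma|<m$ is convex or concave along coordinate lines. Hence $|\partial_i\partial^\gamma\varphi(z)|\le(m/\varrho)\operatorname{osc}_{B(z,\varrho/m)}\partial^\gamma\varphi$ whenever $B(z,\varrho/m)\subset B(x,\varrho)$. Iterate this inequality. ∎

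**Proposition 2** ([11, Proposition 1.4]; see [16, Theorem 2.14]). *A closed tame subset of $\mathbb R^n$ of dimension at most $k<n$ is a finite union of sets which, in suitable orthonormal coordinates, have the form*
$$\{(x,g(x)):x\in X\}.$$
*Here $X\subset\mathbb R^k$ is closed and tame, and $g:\mathbb R^k\to\mathbb R^{n-k}$ is Lipschitz and tame. In a tame family, the number of graphs and their Lipschitz constants are bounded.*

To obtain this form from the cited one, take closures and extend each component of $g$ by $x\mapsto\inf_a(g(a)+C|x-a|)$. By comparing volumes, we deduce that thin sets are *porous*: every ball of radius $\varrho$ contains a point at distance at least $c\varrho$ from the set. The constant $c>0$ is uniform in tame families.

## 3. Optimal approximation of tame functions

**Definition 1.** For $s>0$, put $q=\lceil s\rceil-1$. The class $\mathrm{Lip}(s)$ consists of the $C^q$ functions on $\mathbb R^n$ whose derivatives of order $q$ are Hölder continuous on $\mathbb R^n$ with exponent $s-q$.

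Thus $\mathrm{Lip}(1)$ is the class of Lipschitz functions. By the extension formula above, the case $s=1$ covers all functions in [3, Theorem 1].

**Theorem 1 (Main result).** *Let $s>0$ be such that $\tau\mapsto\tau^s$ is tame on $(0,\infty)$.*

*(a) Let $n\ge2$. Let $f:\mathbb R^n\to\mathbb R$ be tame, positively homogeneous of degree $s$, analytic off the origin, and not a polynomial. Then $f\in\mathrm{Lip}(s)$, and for every decomposition $\mathcal W$ of $[-1,1]^n$ there is $c>0$ such that*
$$E_N(f,\mathcal W)\ge cN^{-2s}\qquad\text{for all }N\ge1.$$

*(b) Let $n\ge1$, let $f\in\mathrm{Lip}(s)$ be tame, and let $A\subset\mathbb R^n$ be bounded and tame. There are a decomposition $\mathcal W$ of $A$ and a constant $C$ such that*
$$E_N(f,\mathcal W)\le CN^{-2s}\qquad\text{for all }N\ge1.$$

The assumption on $s$ is automatic for rational $s$. It can always be met by enlarging the structure [18]. In (a) one can take $|x|^s$ if $s$ is not an even integer, and $x_1|x|^{s-1}$ if it is. Refining a decomposition does not increase the error, so the sets in (b) can be taken to be cells.

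The second theorem lets the pieces depend on $N$ and places no condition on their shape. Put
$$E_{N,L}(f)=\inf_{p_1,\dots,p_L\in\mathcal P_N}\ \sup_{x\in[0,1]^n}\ \min_{i}|f(x)-p_i(x)|.$$

**Theorem 2.** *Fix integers $n,L\ge1$ and a non-integer $s>0$. Then, as $N\to\infty$,*
$$E_{N,L}(x_1^s)=N^{-2sL+o(1)}.$$

For the Lipschitz semialgebraic function $x_1^{3/2}$, trees of fixed depth $l$ can therefore achieve $O(N^{-m})$ only if $m\le3\cdot2^l$, whatever tests are used at their nodes.

*Remark 1.* The proof of (1) in [3, Appendix B] treats the $C^m$ trace norms of $f$ on its open cells as finite. If they were, Lemma B.2 there would give $E_N(f,\mathcal W)=O(N^{-m})$. Theorem 1(a) shows that, for $f(x)=|x|$ and $m\ge3$, no choice of cells makes this conclusion true. Inequality (1) itself is not contradicted, since dyadic subdivision already approximates Lipschitz functions with error $O(2^{-l/n})$.

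*Remark 2.* Curved cells are necessary in Theorem 1(b). Let $n\ge2$ and $f(x)=\big||x|^2-1\big|$ on $[-1,1]^n$. In any fixed decomposition into polyhedra, some piece contains a radial segment centred on the unit sphere. There $f=(\tau+1)|\tau-1|$, where $\tau=|x|$. Bernstein's lower bound for the absolute value then gives an error of at least $c/N$.

**Proof outline of Theorem 1(b).** We construct Lipschitz tame functions $h_1,\dots,h_J$ and cut the domain according to their signs. On each piece we use the distance
$$d(x,a)=|x-a|+\sum_i\Big|\sqrt{|h_i(x)|}-\sqrt{|h_i(a)|}\Big|.$$
It has two properties. First, on a ball of radius $r$, $f$ is within $O(r^{2s})$ of a polynomial of bounded degree. Second, each $h_i$ is affine to second order in the distance built from $h_1,\dots,h_{i-1}$. The second property gives polynomials of degree $O(N)$ concentrated on balls of radius $1/N$. We use them to glue the local approximants.

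The construction borrows several ideas. We compare distances to successive singular sets as in Lipschitz stratifications [14, 10], although we do not use their existence, which is known only under a growth condition on the structure. We expand from a stratum as Kurdyka and Pawłucki do [12]. We select points where derivatives are nearly largest, as Lê Loi [13] and Pila and Wilkie [17] do. Square-root distances and localized polynomials are standard tools on smooth domains [4].

## 4. Conclusions and limitations

On a fixed tame decomposition, tameness doubles Jackson's exponent, and in general it gives no more. We do not bound the number of cells or the constants effectively. The cells are curved, so they lie outside the mixed-integer model of [3]. For pieces depending on $N$, we determine the exponent only for power functions. We leave open whether every Lipschitz tame function reaches $N^{-m}$ with a number of such pieces that depends only on $f$ and $m$.

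## Appendix A. Two lemmas in tame geometry

In this appendix and in Appendix B.1, $s\ge0$, the power $\tau^s$ is tame, and $m\ge\max\{2,2s\}$ is an integer. The function $f$ is tame and lies in $\mathrm{Lip}(s)$. For $s=0$ we set $f=0$.

**Definition 2.** Let $Z\subset\mathbb R^n$ be thin. A tame $C^m$ function $T$ on an open tame set $U\subset\mathbb R^n\setminus Z$ is an *$s$-model of $f$ relative to $Z$* if, on $U$,
$$|D^j(T-f)|\lesssim\delta_Z^{s-j}\quad(0\le j<s),\qquad |D^jT|\lesssim\delta_Z^{s-j}\quad(s\le j\le m).$$

Applying Proposition 1 to the derivatives of order $q$ shows that $f$ is a model of itself on the complement of some thin set.

**Lemma A.1.** *Let $g:\mathbb R^k\to\mathbb R^{n-k}$ be Lipschitz and tame. Put $G(x)=(x,g(x))$, $t=y-g(x)$, and*
$$F(x,y)=\sum_{|\beta|<s}\partial_y^\beta f(G(x))\,t^\beta/\beta!.$$
*Then $|\partial_y^\beta(f-F)|\lesssim|t|^{s-|\beta|}$ for $|\beta|<s$. There is a thin set $Y_0\subset\mathbb R^k$ with the following properties.*

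1. *Both $g$ and $F$ are $C^m$ where $x\notin Y_0$, and the components of $g$ are $1$-models of themselves relative to $Y_0$.*
2. *For every thin $Y\supset Y_0$, $F$ is an $s$-model of $f$ relative to $G(Y)$ on $U_Y=\{|t|<\delta_Y(x)\}$. On this set, $\delta_{G(Y)}\approx\delta_Y(x)$.*

*Proof.* The first estimate is Taylor's theorem. The comparison of distances holds because $g$ is Lipschitz. Obtain $Y_0$ by applying Proposition 1 to the components of $g$ and, if $s>0$, to the functions $(\partial^\gamma f)\circ G$ with $|\gamma|\le q$. This gives property 1. Property 2 is trivial for $s=0$, so let $s>0$.

Fix $x_0\notin Y$ and put $\varrho=\delta_Y(x_0)$. Let $P$ be the Taylor polynomial of $f$ of degree $q$ at $G(x_0)$, and let $e_\gamma=\partial^\gamma(f-P)\circ G$. We claim that
$$|D^je_\gamma(x_0)|\lesssim\varrho^{s-|\gamma|-j}\qquad(|\gamma|\le q,\ 0\le j\le m).$$
All $e_\gamma$ vanish at $x_0$. For $|\gamma|=q$, the claim follows from Proposition 1 and Hölder continuity. For smaller $|\gamma|$, use descending induction, the identity $De_\gamma=\sum_i e_{\gamma+1_i}DG_i$, and the bounds $|D^jG(x_0)|\lesssim\varrho^{1-j}$ for $j\ge1$.

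Now $F-P=\sum_\beta e_{(0,\beta)}(x)t^\beta/\beta!$. At a point $(x_0,y)\in U_Y$ we have $|D^jt|\lesssim\varrho^{1-j}$ for $0\le j\le m$. Leibniz's rule gives $|D^j(F-P)|\lesssim\varrho^{s-j}$. Finally, $|D^j(f-P)|\lesssim\varrho^{s-j}$ at that point for $j<s$, and $D^jP=0$ for $j\ge s$. ∎

The next lemma provides regularized distance functions whose graphs avoid a given thin set.

**Lemma A.2.** *Let $k\ge1$, and let $\Sigma\subset\mathbb R^k\times\mathbb R$ and $Y_*\subset\mathbb R^k$ be thin. There are a thin set $Y\supset Y_*$, a finite cover of $\mathbb R^k\setminus Y$ by open tame subsets $O_\nu$, and tame $C^m$ functions $\lambda_\nu$ on $O_\nu$ such that, with $\eta=\delta_Y$,*
$$\eta/6\le\lambda_\nu\le\eta,\qquad |D^j\lambda_\nu|\lesssim\eta^{1-j}\quad(1\le j\le m),\qquad \operatorname{dist}\big((x,\lambda_\nu(x)),\Sigma\big)\gtrsim\eta(x).$$

*Proof.* By cell decomposition, over the complement of a thin set $Y\supset Y_*$ the set $\Sigma$ is covered by the graphs of tame functions $\psi_1,\dots,\psi_I$, with $I\ge1$. Enlarge $Y$ so that, off $Y$, each $\psi_i$ is $C^2$ and both $\psi_i$ and $|\nabla\psi_i|-4$ have locally constant sign. Let $Y_1$ be the thin set given by Proposition 1 for $\eta$.

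*Regularization.* For $\xi\in\mathbb R^k$ with $|\xi|\le1$, let $\mu_\xi(x)$ be the unique solution of
$$\mu=\tfrac12\eta(x+\mu\xi).$$
It is tame and continuous, and lies in $[\eta(x)/3,\eta(x)]$. The map $\xi\mapsto z_\xi=x+\mu_\xi(x)\xi$ is $2\eta(x)$-Lipschitz. Its image contains every $z\in B(x,\eta(x)/3)$, as one sees by taking $\xi=2(z-x)/\eta(z)$.

By porosity, there is therefore a fixed finite set of vectors $\xi$ such that, for every $x\notin Y$, one of them satisfies
$$\operatorname{dist}(z_\xi,Y_1)>c\,\eta(x).\tag{A.1}$$
At such a point, $|D^j\eta(z_\xi)|\lesssim\eta(x)^{1-j}$ for $1\le j\le m$. The derivative in $\mu$ of $\mu-\frac12\eta(x+\mu\xi)$ is at least $1/2$. Rescaling lengths by $\eta(x)$ and differentiating implicitly gives $|D^j\mu_\xi(x)|\lesssim\eta(x)^{1-j}$.

*Avoiding $\Sigma$.* Write $\eta=\eta(x)$. Consider the $I+1$ numbers $\lambda=\kappa\mu_\xi(x)$, where $\kappa=\frac12+\frac{e}{2I}$ and $0\le e\le I$. They lie in $[\eta/6,\eta]$ and are at least $\eta/(6I)$ apart. Fix $c'<1/(60I)$.

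Suppose that $(z,\psi_i(z))$ is within $c'\eta$ of $(x,\lambda)$. Then $0<\psi_i(z)<2\eta$, so $\psi_i>0$ on $B(x,\eta)$. We cannot have $|\nabla\psi_i|>4$ on this ball, since steepest descent from $z$ over a length $\eta/2$ would reach a negative value. Hence $\psi_i$ is $4$-Lipschitz on the ball, and $|\psi_i(x)-\lambda|\le5c'\eta$.

Each graph thus excludes at most one $\kappa$. Some $\kappa$ therefore satisfies
$$\operatorname{dist}\big((x,\kappa\mu_\xi(x)),\Sigma\big)>c'\eta(x).\tag{A.2}$$
For $\nu=(\xi,\kappa)$, let $O_\nu\subset\mathbb R^k\setminus Y$ be defined by (A.1) and (A.2), and put $\lambda_\nu=\kappa\mu_\xi$. ∎

## Appendix B. Proof of Theorem 1

### B.1. Local approximation

Let $H$ be a finite family of Lipschitz tame functions on $\mathbb R^n$. For $\tau>0$, put
$$\|v\|_{a,\tau}=|v|+\sum_{h\in H}\frac{|Dh(a)v|}{\sqrt{|h(a)|+\tau}},$$
omitting the functions that are not differentiable at $a$. This quantity is nonincreasing in $\tau$.

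An *$r$-body* for $H$ is an open convex set $K$ of diameter at most $r$ such that
$$|Dh(z)v|\le r\sqrt{|h(z)|}+r^2\qquad(h\in H,\ v\in K-K)$$
for almost every $z\in K$. Since the right side is continuous, the bound then holds at every point of $K$ where $h$ is differentiable. It also shows that $\sqrt{|h|+r^2}$ varies by at most $r$ on $K$. Consequently, for $a,z\in K$, $v\in K-K$ and $h\in H$,
$$\|v\|_{z,\tau}\lesssim r+r^2/\sqrt\tau,\qquad |h(z)|+r^2\le4\big(|h(a)|+r^2\big).\tag{B.1}$$

Call a function *reduced* if it has the form $\ell+h_0\circ\pi$, where $\ell$ is linear, $\pi$ is an orthogonal projection onto a space of dimension less than $n$, and $h_0$ is Lipschitz and tame.

**Proposition B.1.** *Let $T$ be an $s$-model of $f$ on $U$ relative to $Z$, and write $\delta=\delta_Z$. There is a finite family $H$ of reduced functions with the following properties. In (ii) and (iii), $K$ is any $r$-body for $H$, $a\in K$, and $\Delta=\delta(a)+r^2$.*

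*(i) For $a\in U$, $v\in\mathbb R^n$ and $2s\le j\le m$,*
$$|D^jT(a)[v^j]|\lesssim\delta(a)^{s-j/2}\|v\|_{a,\delta(a)}^j.$$

*(ii) $E_{m-1}(f,K)\lesssim\Delta^s$.*

*(iii) If $s=1$ and $a\in U$, then $|f(z)-f(a)-DT(a)(z-a)|\lesssim\Delta$ for all $z\in K$.*

All three properties persist when $H$ is enlarged. The proof is by induction on $n$, for all admissible $s$ at once. The next lemma is its main step. It converts bounds on derivatives transverse to a graph into bounds on derivatives along it.

**Lemma B.2.** *Assume Proposition B.1(i) in dimension $k$. Let $V\subset\mathbb R^k\times(\mathbb R^{n-k}\setminus\{0\})$ be open and tame, with $|t|$ bounded for $(x,t)\in V$. Let $u$ be tame and $C^m$ on $V$, with*
$$|\partial_t^\beta u|\lesssim|t|^{s-|\beta|}\qquad(|\beta|\le m).$$
*Given a thin set $Y_0\subset\mathbb R^k$, there are a thin set $Y\supset Y_0$ and a finite family $H'$ on $\mathbb R^k$ such that*
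$$|D_x^j\partial_t^\beta u(x,t)[v^j]|\lesssim|t|^{s-|\beta|-j/2}\|v\|_{x,\delta_Y(x)}^j\qquad(j+|\beta|\le m)$$
*whenever $(x,t)\in V$ and $|t|\le\delta_Y(x)/6$. The norm is the one defined by $H'$.*

*Proof.* For $k=0$ there is nothing to prove. Otherwise define the symmetric multilinear forms
$$\Phi_{j\beta}=|t|^{|\beta|+j/2-s}D_x^j\partial_t^\beta u\qquad(j+|\beta|\le m).$$
Together they form a tame map $\Phi$ from $V$ to a finite-dimensional space.

*Step 1: estimates along a section.* Let $w$ be defined near $x$, with graph in $V$ and components of constant sign. Put
$$\sigma_l=\sqrt{|w_l|},\qquad b_\beta=\Phi_{0\beta}(\cdot,w(\cdot)).$$
Suppose that these functions are $C^m$. Suppose also that, for a vector $v$ and numbers $R>0$ and $\varrho\gtrsim|w(x)|$,
$$|D^i\sigma_l(x)[v^i]|\lesssim\varrho^{(1-i)/2}R^i,\qquad |D^ib_\beta(x)[v^i]|\lesssim\varrho^{-i/2}R^i\qquad(1\le i\le m).\tag{B.2}$$
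We claim that
$$|\Phi_{j\beta}(x,w(x))[v^j]|\lesssim R^j.\tag{B.3}$$

Put $\tau=|w(x)|$ and $x_\theta=x+\theta\sqrt\tau\,v/R$, and rescale:
$$\hat u(\theta,z)=\tau^{-s}u(x_\theta,\tau z),\qquad \hat w(\theta)=w(x_\theta)/\tau.$$
By (B.2), the functions $\sigma_l(x_\theta)/\sqrt\tau$ and $b_\beta(x_\theta)$ have bounded derivatives of orders $0,\dots,m$ at $\theta=0$. The same then holds for $\hat w$. Since $|\hat w(0)|=1$, it also holds for
$$(\partial_z^\beta\hat u)(\theta,\hat w(\theta))=|\hat w(\theta)|^{s-|\beta|}b_\beta(x_\theta).$$

Differentiate the left side $j\le m-|\beta|$ times. The result is $\partial_\theta^j\partial_z^\beta\hat u$ plus terms involving derivatives of $\hat w$ and derivatives $\partial_\theta^{j'}\partial_z^{\beta'}\hat u$ with $j'<j$ and $j'+|\beta'|\le m$. Induction on $j$ shows that $\partial_\theta^j\partial_z^\beta\hat u(0,\hat w(0))$ is bounded. This is (B.3).

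*Step 2: $\Phi$ is bounded on almost every fibre.* Suppose that the tame set $\{x:\sup_t|\Phi(x,t)|=\infty\}$ contains a ball. Definable choice gives a tame family of sections $w_M$ over that ball, with $|\Phi(x,w_M(x))|\ge M$. The associated functions $\sigma_l$ and $b_\beta$ are bounded uniformly in $M$.

By Proposition 1 and porosity in families, each section has a point $x_M$ near which its components have constant sign, and at which all derivatives of $\sigma_l$ and $b_\beta$ up to order $m$ are bounded independently of $M$. Step 1, with $\varrho=1$ and $R=|v|$, bounds $\Phi(x_M,w_M(x_M))$ independently of $M$. This is a contradiction. Hence $\Phi(x,\cdot)$ is bounded for every $x$ outside a thin set $Y_*$, which we take to contain $Y_0$.

*Step 3: reduction to finitely many sections.* Put $V_{x,\lambda}=\{t:(x,t)\in V,\ |t|\le\lambda\}$, and
$$\Omega=\{(x,\lambda):x\notin Y_*,\ 0<\lambda\le1,\ V_{x,\lambda}\ne\emptyset\}.$$
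For $(x,\lambda)\in\Omega$, the set $\Phi(x,V_{x,\lambda})$ is bounded. Choose from it a basis of its span whose determinant has at least half the supremal absolute value. By Cramer's rule, every element of the set has coordinates in $[-2,2]$.

Definable choice now gives finitely many tame maps $w^e$ on $\Omega$, with $w^e(x,\lambda)\in V_{x,\lambda}$, such that
$$|\Phi_{j\beta}(x,t)[v^j]|\le2\sum_e|\Phi_{j\beta}(x,w^e(x,\lambda))[v^j]|\tag{B.4}$$
for all $t\in V_{x,\lambda}$ and all $v,j,\beta$.

*Step 4: regularity of these sections.* Form the functions $\sigma_l^e$ and $b_\beta^e$ of $(x,\lambda)$. They satisfy $\sigma_l^e\le\sqrt\lambda$ and $|b_\beta^e|\lesssim1$. Extend them and the $w_l^e$ by zero outside $\Omega$. Let $\Sigma$ be the union of $\partial\Omega$ and the thin sets given by Proposition 1 for all these functions. Apply Lemma A.2 to obtain $Y$, $\eta=\delta_Y$, $O_\nu$ and $\lambda_\nu$.

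The set $O'_\nu=\{x\in O_\nu:(x,\lambda_\nu(x))\in\Omega\}$ is open, because the graph of $\lambda_\nu$ misses $\partial\Omega$. On it, Proposition 1 and the chain rule give
$$\big|D^i[\sigma_l^e(\cdot,\lambda_\nu)]\big|\lesssim\eta^{1/2-i},\qquad \big|D^i[b_\beta^e(\cdot,\lambda_\nu)]\big|\lesssim\eta^{-i}\qquad(0\le i\le m).$$
These functions are thus, respectively, $\frac12$-models and $0$-models of the zero function relative to $Y$. Let $H'$ be the union of the families that Proposition B.1(i) provides for them. Then the sections $w^e(\cdot,\lambda_\nu)$ satisfy (B.2) with $\varrho=\eta(x)$ and $R=\|v\|_{x,\eta(x)}$.

Finally, let $(x,t)\in V$ with $|t|\le\eta(x)/6$, and choose $O_\nu\ni x$. Then $t\in V_{x,\lambda_\nu(x)}$, so $x\in O'_\nu$. Combining (B.3) and (B.4) proves the lemma. ∎

*Proof of Proposition B.1.* Dimension $n=0$ is trivial. For fixed $n$, we use a second induction on $k=\dim Z$. If $Z$ is empty, then $\delta=1$. Property (i) then follows from the definition of a model, and (ii) and (iii) follow from Taylor's theorem and $r\le1+r^2$.

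*Construction of $H$.* Write $Z$ as a finite union of graphs $G(X)$, as in Proposition 2. Each graph has its own coordinates $a=(x,y)$ and its own objects $t,F,Y_0$ from Lemma A.1. We suppress the index of the graph. Enlarge $Y_0$ to contain $\partial X$, and choose $C_0\ge1$ with $|t(a)|\le C_0\operatorname{dist}(a,G(X))$.

Let $V$ consist of the pairs $(x,t)$ such that
$$x\notin Y_0,\qquad a=(x,g(x)+t)\in U,\qquad \delta(a)/2<|t|<2C_0\delta(a),$$
and put $u(x,t)=(T-F)(a)$. Then $|\partial_t^\beta u|\lesssim|t|^{s-|\beta|}$ for $|\beta|\le m$. Indeed, for $|\beta|<s$ we compare both $T$ and $F$ with $f$, and for $|\beta|\ge s$ we have $\partial_y^\beta F=0$. Lemma B.2 gives $Y$ and $H'$. Write $\eta=\delta_Y$.

Let $Z'\subset Z$ be the union of the sets $G(X\cap Y)$, and put $\delta'=\delta_{Z'}\ge\delta$. Both $Z'$ and the sets $G(Y)$ are empty or have dimension less than $k$.

When $\delta(a)<1$, we always use a graph containing a point $G(x_*)$ of $Z$ nearest to $a$, with $x_*\in X$. Since $Y\supset\partial X$, any point of $Y$ nearest to $x_*$ lies in $X$. Therefore
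$$\delta'(a)\lesssim\delta(a)+\eta(x).\tag{B.5}$$
Also, if $\eta(x)>\delta(a)$, the segment $[x,x_*]$ misses $\partial X$. In that case $x\in X$, and so $|t(a)|\ge\delta(a)$.

Put $U'=\{a\in U:\delta'(a)<M\delta(a)\}$. For a large constant $M$, these observations give
$$\delta(a)\le|t(a)|\le C_0\delta(a)\le\eta(x)/6\qquad(a\in U\setminus U').\tag{B.6}$$
On $U'$, the function $T$ is a model relative to $Z'$.

Let $H$ contain the family given by induction for this model. For each graph, add:

- the family given by induction for the model $F$ relative to $G(Y)$;
- the family $H'$, and the families given in dimension $k$ for the components of $g$, all viewed as functions of $(x,y)$;
- the components of $t$, and the functions $\eta(x)$ and $\operatorname{dist}(x,X)$.

All these functions are reduced.

*Proof of (i).* On $U'$ this is the induction hypothesis. Let $a\in U\setminus U'$, and abbreviate $\delta=\delta(a)$ and $\|v\|=\|v\|_{a,\delta}$. By (B.6), $(x,t)\in V$ and $a\in U_Y$. We have
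$$|D^jt(a)[v^j]|\lesssim\delta^{1-j/2}\|v\|^j\qquad(1\le j\le m).$$
For $j=1$ this holds because the components of $t$ belong to $H$. For $j\ge2$ it follows from (i) for $g$, since $\delta_{Y_0}(x)\ge\delta$.

By the chain rule, $D^j(T-F)(a)[v^j]$ is a sum of products. Each consists of one factor $D_x^{j_0}\partial_t^\beta u$ and $|\beta|$ derivatives of $t$ whose orders add up to $j-j_0$. Lemma B.2 therefore gives
$$|D^j(T-F)(a)[v^j]|\lesssim\delta^{s-j/2}\|v\|^j\qquad(0\le j\le m).\tag{B.7}$$
For $j\ge2s$, the same bound holds for $F$ by induction, because $\eta(x)\ge\delta$. This proves (i).

*Proof of (ii).* Let $M'$ be a large constant. If $\delta(a)=1$ or $\eta(x)\le M'\Delta$, then $\delta'(a)\lesssim\Delta$ by (B.5), and we use induction with $Z'$.

Suppose that $\eta(x)>M'\Delta$. By (B.1), throughout $K$ we have $|t|\lesssim\Delta$ and $\eta\ge(M'/4-1)\Delta$. For large $M'$, this gives $K\subset U_Y$ and $\eta\ge\Delta$ on $K$. Lemma A.1, property (i) for $F$, and (B.1) yield
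$$|f-F|\lesssim\Delta^s,\qquad |D^jF[v^j]|\lesssim\Delta^{s-j/2}r^j\le\Delta^s\tag{B.8}$$
on $K$, for $v\in K-K$ and $2s\le j\le m$. The Taylor polynomial of $F$ at $a$ of degree $m-1$ proves (ii).

*Proof of (iii).* On $U'$ we again use induction. For $a\in U\setminus U'$ and $v\in K-K$, (B.7) and (B.1) give
$$|D(T-F)(a)v|\lesssim r\sqrt{\delta(a)}+r^2\lesssim\Delta.$$
It thus suffices to prove (iii) with $DF(a)$ in place of $DT(a)$. If $\eta(x)\le M'\Delta$, this is the induction hypothesis for $F$, since $a\in U_Y$. Otherwise it follows from (B.8) with $j=2$. ∎

**Corollary B.3.** *Let $s>0$. There are a finite family $H$ of reduced functions and a thin set $Z$ such that every $r$-body $K$ for $H$ satisfies*
$$E_{m-1}(f,K)\lesssim r^{2s}.$$
*If $s=1$, then also $|f(z)-f(a)-Df(a)(z-a)|\lesssim r^2$ for $a\in K\setminus Z$ and $z\in K$.*

*Proof.* Apply Proposition B.1 with $T=f$ and $U=\mathbb R^n\setminus Z$. If $\delta\ge r^2$ throughout $K$, then (i) and (B.1) give $|D^jf[v^j]|\lesssim r^{2s}$ on $K$, for $v\in K-K$ and $2s\le j\le m$. Taylor's theorem gives both claims.

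Otherwise $\delta<r^2$ somewhere on $K$. Observe that
$$\delta\approx\min\Big\{1,\ \min_{\text{graphs}}\big(|t|+\operatorname{dist}(x,X)\big)\Big\}.$$
By (B.1), $\delta\lesssim r^2$ throughout $K$. Now use (ii) and (iii). ∎

### B.2. An ordered family of cuts

**Definition 3.** A *tower* is a sequence $h_1,\dots,h_J$ of Lipschitz tame functions, differentiable off a thin set $W$, with the following property. For every $i$ and every $r$-body $K$ for $\{h_1,\dots,h_{i-1}\}$,
$$|h_i(z)-h_i(a)-Dh_i(a)(z-a)|\lesssim r^2\qquad(a\in K\setminus W,\ z\in K).\tag{B.9}$$

**Lemma B.4.** *Every finite family of Lipschitz tame functions is contained in a tower.*

*Proof.* A concatenation of towers is a tower. It therefore suffices to show that every Lipschitz tame function $h$ is the last term of a tower. We use induction on $n$, the case $n=0$ being trivial.

If $h=\ell+h_0\circ\pi$ is reduced, take a tower ending in $h_0$, compose it with $\pi$, and add $\ell$ to the last term. This is a tower, because the projection of an $r$-body for the composed functions is an $r$-body for the original ones.

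For general $h$, Corollary B.3 with $s=1$ gives a family of reduced functions. Concatenate towers for its members and append $h$. ∎

Now fix $f$ and $A$ as in Theorem 1(b), and fix an integer $m\ge\max\{2,2s\}$. Take a tower containing the family of Corollary B.3, and an open ball containing $A$. Let $S$ be the part of this ball outside $W$ on which each $h_i$ has a prescribed weak sign. Changing signs if necessary, assume that $h_i\ge0$ on $S$.

For $a,x\in S$ and $0\le i\le J$, define
$$d_i(x,a)=|x-a|+\sum_{l\le i}\Big|\sqrt{h_l(x)}-\sqrt{h_l(a)}\Big|,$$
$$K_i(a,r)=\Big\{z\in B(a,r):|Dh_l(a)(z-a)|<r\sqrt{h_l(a)}+r^2\text{ for all }l\le i\Big\}.$$
Write $d=d_J$ and $\ell_{i,a}(x)=h_i(a)+Dh_i(a)(x-a)$.

**Lemma B.5.** *For $a,x\in S$,*
$$|h_i(x)-\ell_{i,a}(x)|\lesssim d_{i-1}(x,a)^2.\tag{B.10}$$
*For every $a\in S$ and $r>0$, there is $P_{a,r}\in\mathcal P_{m-1}$ such that*
$$|f(x)-P_{a,r}(x)|\lesssim r^{2s}\big(1+d(x,a)/r\big)^{2m}\qquad(x\in S).\tag{B.11}$$

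*Proof.* We prove two statements by induction on $i$:

1. $K_i(a,r)$ is a $Cr$-body for $\{h_1,\dots,h_i\}$.
2. If $x\in S$ and $d_i(x,a)\le r$, then $x\in K_i(a,Cr)$.

Both are clear for $i=0$. Assume them for $i-1$. Then (B.9) gives (B.10). If $d_i(x,a)\le r$, it follows that
$$|Dh_i(a)(x-a)|\lesssim|h_i(x)-h_i(a)|+r^2\lesssim r\sqrt{h_i(a)}+r^2.$$
This proves statement 2.

Next let $K=K_i(a,r)$, $z\in K\setminus W$ and $v\in K-K$. By (B.9), the tangent affine functions of $h_i$ at $a$ and $z$ differ by $O(r^2)$ on $K$. Hence
$$|Dh_i(z)v|+|h_i(z)-h_i(a)|\lesssim r\sqrt{h_i(a)}+r^2.$$
In particular $h_i(a)\lesssim|h_i(z)|+r^2$, and statement 1 follows.

By Corollary B.3, there is $P_{a,r}\in\mathcal P_{m-1}$ with error $O(r^{2s})$ on $K_J(a,r)$. For $\lambda\ge1$,
$$K_J(a,\lambda r)-a\subset\lambda^2\big(K_J(a,r)-a\big).$$
Restricting to lines through $a$, we see that the supremum of a polynomial in $\mathcal P_{m-1}$ grows by a factor $O(\lambda^{2m})$ between these two bodies. Telescoping the polynomials $P_{a,2^ir}$ gives, on $K_J(a,2^jr)$,
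$$|f-P_{a,r}|\lesssim\sum_{i=0}^j(2^ir)^{2s}\,2^{2m(j-i)}\lesssim r^{2s}2^{2mj}.$$
Statement 2 now yields (B.11). ∎

### B.3. Localized polynomials

**Lemma B.6.** *Fix an integer $M\ge1$. For every $a\in S$ and every integer $\nu\ge1$, there is a polynomial $Q_a$ of degree $O(\nu)$ such that, for $x\in S$,*
$$0\le Q_a(x)\lesssim\big(1+\nu d(x,a)\big)^{-2M},\qquad Q_a(x)\gtrsim1\ \text{ if }\ d(x,a)\le c/\nu.$$

*Proof.* For $x\in S$ and $\varepsilon\in\{\pm1\}^J$, define recursively
$$\Theta_0=|x-a|^2,\qquad u_i=\varepsilon_i\sqrt{\ell_{i,a}(x)+C_i\Theta_{i-1}},\qquad \Theta_i=\Theta_{i-1}+\big(u_i-\sqrt{h_i(a)}\big)^2.$$
We claim that the constants $C_i$ can be chosen so that all radicands are nonnegative and
$$d_i(x,a)^2\lesssim\Theta_i\lesssim1$$
for all signs, with $\Theta_i\lesssim d_i(x,a)^2$ when all signs are positive.

Assume the claim for $i-1$. By (B.10), a large $C_i$ gives
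$$h_i(x)\le\ell_{i,a}(x)+C_i\Theta_{i-1}\le h_i(x)+2C_i\Theta_{i-1}.$$
Thus $\big||u_i|-\sqrt{h_i(x)}\big|\lesssim\sqrt{\Theta_{i-1}}$. Moreover,
$$\big|u_i-\sqrt{h_i(a)}\big|\ge\big||u_i|-\sqrt{h_i(a)}\big|,$$
with equality when $\varepsilon_i=1$. The claim for $i$ follows.

Let $\Gamma$ be a uniform upper bound for $\Theta_J$. The identity
$$\chi(\Gamma\sin^2\theta)=\Big(\frac{\sin\nu\theta}{\nu\sin\theta}\Big)^{2M}$$
defines a polynomial $\chi$ of degree $M(\nu-1)$. On $[0,\Gamma]$ it satisfies $0\le\chi(\tau)\lesssim(1+\nu\sqrt\tau)^{-2M}$. On $[0,\Gamma/\nu^2]$ it is at least $(2/\pi)^{2M}$. Therefore
$$Q_a=\sum_{\varepsilon}\chi(\Theta_J)$$
satisfies the required estimates.

It remains to see that $Q_a$ is a polynomial in $x$. The expression $\chi(\Theta_J)$ is a polynomial of degree at most $2M\nu$ in $(x,u_1,\dots,u_J)$. Summing over $\varepsilon_J$ removes the odd powers of $u_J$. Since $u_J^2$ is a polynomial of degree at most two in the earlier variables, we can eliminate $u_J$ without raising the degree. Repeat this for $u_{J-1},\dots,u_1$. ∎

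### B.4. Proof of the main result

*Proof of Theorem 1(b).* The space $(S,d)$ is isometric to a bounded subset of a normed space of dimension $n+J$. Choose a maximal $c/\nu$-separated set $\Lambda\subset S$, and take $2M>2m+n+J$ in Lemma B.6. A ball of radius $\lambda/\nu$, with $\lambda\ge1$, contains $O(\lambda^{n+J})$ points of $\Lambda$. Hence $\sum_{a\in\Lambda}Q_a\approx1$ on $S$. By (B.11), the rational function
$$R_\nu=\frac{\sum_{a\in\Lambda}Q_aP_{a,1/\nu}}{\sum_{a\in\Lambda}Q_a}$$
satisfies $\|f-R_\nu\|_{\infty,S}\lesssim\nu^{-2s}$.

We now remove the denominators. On $S$, write $f=\sum_{j\ge0}\rho_j$, where $\rho_0=R_1$ and $\rho_j=R_{2^j}-R_{2^{j-1}}$. Then $|\rho_j|\lesssim2^{-2sj}$. Moreover $\rho_j=A_j/B_j$, where $A_j$ and $B_j$ are polynomials of degree at most $C2^j$, and $c\le B_j\le1$ on $S$ for a fixed $c\in(0,1)$.

Put $L_j=\lfloor N/(C2^j)\rfloor$. The polynomial
$$A_j\sum_{0\le i<L_j}(1-B_j)^i=\rho_j\big(1-(1-B_j)^{L_j}\big)$$
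has degree at most $N$, and is zero for large $j$. Summing over $j$ gives
$$E_N(f,S)\lesssim\sum_{j\ge0}2^{-2sj}(1-c)^{L_j}\lesssim N^{-2s}.$$

By continuity, the same bound holds on the closure of $S$. Since $W$ is nowhere dense, the closures of the $2^J$ sets $S$ cover $A$. Any decomposition of $A$ compatible with these closures proves (b). ∎

*Proof of Theorem 1(a).* The derivatives of $f$ of order $q$ are smooth off the origin and homogeneous of degree $s-q\in(0,1]$. Hence $f\in\mathrm{Lip}(s)$. Refine $\mathcal W$ by the decomposition from (b). This can only decrease the error.

By o-minimality, every ray from the origin has an initial open segment contained in a single piece. By Baire's theorem, one piece and one segment length work for a set of directions that is dense in an open subset of the sphere. The closure of that piece therefore contains a full-dimensional simplex $\Pi$ with vertex $0$. Put $e_N=E_N(f,\Pi)$. Then
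$$e_N\le E_N(f,\mathcal W),\qquad e_N\lesssim(N+1)^{-2s}.$$

Let $p_N$ be a best approximant on $\Pi$, and fix an integer $m>s$. Markov's inequality on a convex body [21] states that $\|Dp\|_{\infty,\Pi}\lesssim(\deg p)^2\|p\|_{\infty,\Pi}$. Apply it $m$ times to each difference $p_{\lfloor N/2^j\rfloor}-p_{\lfloor N/2^{j+1}\rfloor}$, and sum over $j$. This gives
$$\|D^mp_N\|_{\infty,\Pi}\lesssim N^{2m-2s}.$$

Since $\mathbb R^n\setminus\{0\}$ is connected, $f$ is not a polynomial on $\Pi$. Some $m$-th finite difference of $f$ along a segment in $\Pi$ is therefore nonzero. Dilating that segment about the origin by $\lambda\in(0,1]$ multiplies the difference by $\lambda^s$. Comparing $f$ with $p_N$ on the dilated segment gives
$$c\lambda^s\le2^me_N+C\lambda^mN^{2m-2s}.$$
Take $\lambda=\kappa N^{-2}$, where $\kappa\in(0,1]$ satisfies $C\kappa^m\le c\kappa^s/2$. Then $e_N\gtrsim N^{-2s}$. ∎

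## Appendix C. Proof of Theorem 2

It suffices to treat $n=1$. For the upper bound we use polynomials in $x_1$, and for the lower bound we restrict to the first axis.

### C.1. The upper bound

We use a geometric mesh, as in [6]. Fix $0<\epsilon<2$ and put $\theta=N^{-2+\epsilon}$. The function $z^s$ is bounded and holomorphic inside the ellipse with foci $\theta$ and $1$ that passes through $0$. Bernstein's estimate for analytic functions [5] gives an error $O(\theta^{-1/2}e^{-cN\sqrt\theta})$ on $[\theta,1]$. By scaling, the same bound holds on $[\theta^{j+1},\theta^j]$ for $0\le j\le L-2$.

On $[0,1]$ the error is $O(N^{-2s})$, by Jackson's theorem for the even function $|u|^{2s}$ and the substitution $x=u^2$. On the last piece $[0,\theta^{L-1}]$ it is therefore $O(\theta^{s(L-1)}N^{-2s})$. Altogether,
$$E_{N,L}(x^s)\lesssim N^{-2sL+\epsilon s(L-1)}.$$

### C.2. The lower bound

Let $\mu$ be the measure $dx/x$. We use the following special case of the Beurling–Tsuji estimate [20, Theorem III.67]. Let $F\subset(0,\infty)$ be a finite union of closed intervals, let $z\notin F$, and let $R>4|z|$. Then the harmonic measure at $z$ of the circle $|\zeta|=R$, in the domain $\{|\zeta|<R\}\setminus F$, is at most
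$$C\exp\Big(-\tfrac12\mu\big(F\cap[2|z|,R/2]\big)\Big),\tag{C.1}$$
where $C$ is an absolute constant.

Fix $b>2L$. We show that $\liminf_N N^{bs}E_{N,L}(x^s)>0$. Suppose instead that, along a sequence $N\to\infty$, there are $L$ polynomials achieving an error $\epsilon_N=o(N^{-bs})$.

*Choice of a polynomial and a scale.* For one of these polynomials, say $p$, the set
$$F=\{x\in[N^{-b},1]:|p(x)-x^s|\le\epsilon_N\}$$
has $\mu(F)\ge(b/L)\log N$. After isolated points are discarded, $F$ is a finite union of closed intervals.

Choose $\kappa>0$ with $b':=b(1/L-\kappa)>2$. Let $\varrho\in[N^{-b},1]$ maximize
$$\mu(F\cap[\varrho,1])-\kappa\log(1/\varrho),$$
and replace $F$ by $F\cap[\varrho,1]$. Maximality gives
$$\mu(F)\ge b'\log N,\qquad \mu(F\cap[\varrho,R])\ge\kappa\log(R/\varrho)\quad(\varrho\le R\le1).\tag{C.2}$$
In particular, $\varrho\to0$.

*A bound for $p$ near the origin.* For large $N$, we have $|p(x)|\le2x^s$ on $F$. The set $F$ has Lebesgue measure at least $N^{-b}$, so it contains $N+1$ points at least $N^{-b-1}$ apart. Lagrange interpolation gives $\log|p|\le CN\log N$ on the unit circle.

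Let $|z|<3\varrho$ with $z\notin F$, and let $\omega_z$ be harmonic measure in the unit disc minus $F$. By (C.1) and the maximum principle,
$$\omega_z(|\zeta|\ge R)\lesssim\exp\Big(-\tfrac12\mu(F\cap[\varrho,R])\Big)\qquad(\varrho\le R\le1).$$
This is trivial for $R\le12\varrho$, and for larger $R$ the omitted end intervals have $\mu$-measure at most $\log12$. Since $\log|p|$ is subharmonic, (C.2) gives
$$\begin{aligned}
\log\frac{|p(z)|}{\varrho^s}
&\le\log2+s\int_\varrho^1\omega_z(|\zeta|\ge R)\,\frac{dR}{R}+CN\log N\cdot\omega_z(|\zeta|=1)\\
&\le C+C\int_\varrho^1(\varrho/R)^{\kappa/2}\,\frac{dR}{R}+CN^{1-b'/2}\log N.
\end{aligned}$$
The right side is bounded independently of $N$.

*Passage to the limit.* The polynomials $\varrho^{-s}p(\varrho z)$ are thus uniformly bounded on $|z|<3$. A subsequence converges locally uniformly to a holomorphic function $\varphi$.

These polynomials differ from $z^s$ by at most $\epsilon_N\varrho^{-s}=o(1)$ on the sets $\varrho^{-1}F\cap[1,2]$. By (C.2), those sets have $\mu$-measure at least $\kappa\log2$. Hence $\varphi(z)=z^s$ on a subset of $[1,2]$ of positive measure, and so on all of $(0,3)$. This is impossible, because $\varphi$ is holomorphic at $0$ and $s$ is not an integer.

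Letting $b\downarrow2L$ here and $\epsilon\downarrow0$ in Appendix C.1 proves the theorem. ∎

## References

[1] I. Babuška and B. Guo. Optimal estimates for lower and upper bounds of approximation errors in the p-version of the finite element method in two dimensions. *Numer. Math.* 85, 2000.

[2] I. Babuška, B. A. Szabó, and I. N. Katz. The p-version of the finite element method. *SIAM J. Numer. Anal.* 18, 1981.

[3] G. Bareilles, J. Aspman, J. Němeček, and J. Mareček. Piecewise polynomial regression of tame functions via integer programming. arXiv:2311.13544.

[4] F. Dai and A. Prymak. Polynomial approximation on $C^2$-domains. arXiv:2206.01544.

[5] R. A. DeVore and G. G. Lorentz. *Constructive Approximation.* Springer, 1993.

[6] R. A. DeVore and K. Scherer. Variable knot, variable degree spline approximation to $x^\beta$. In *Quantitative Approximation*, Academic Press, 1980.

[7] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

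[8] M. Dubiner. The theory of multi-dimensional polynomial approximation. *J. Anal. Math.* 67, 1995.

[9] M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque* 145–146, 1987.

[10] I. Halupczok and Y. Yin. Lipschitz stratifications in power-bounded o-minimal fields. arXiv:1509.02376.

[11] K. Kurdyka and A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43, 2006.

[12] K. Kurdyka and W. Pawłucki. O-minimal version of Whitney's extension theorem. *Studia Math.* 224, 2014.

[13] T. Lê Loi. Verdier and strict Thom stratifications in o-minimal structures. *Illinois J. Math.* 42, 1998.

[14] T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.* 243, 1985.

[15] M. Oster and R. Schneider. Some suggestions concerning the conjecture in: "Tractable semi-algebraic approximation using Christoffel–Darboux kernel". arXiv:2203.12889.

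[16] A. Parusiński and A. Rainer. Uniform extension of definable $C^{m,\omega}$-Whitney jets. arXiv:2306.09156.

[17] J. Pila and A. J. Wilkie. The rational points of a definable set. *Duke Math. J.* 133, 2006.

[18] P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 1999.

[19] V. Totik. Polynomial approximation in several variables. *J. Approx. Theory* 252, 2020.

[20] M. Tsuji. *Potential Theory in Modern Function Theory.* Maruzen, 1959.

[21] D. R. Wilhelmsen. A Markov inequality in several dimensions. *J. Approx. Theory* 11, 1974.

[22] Y. Yomdin. Volume growth and entropy. *Israel J. Math.* 57, 1987.
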